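# A Global Algorithm for Subanalytic Nonlinear Semidefinite Programming without Constraint Qualifications

Claude

*Autonomous unpublished manuscript*

**Abstract:** The global convergence theorem for the S-SDP (Sequential Semidefinite Programming) method of Correa and Ramírez says nothing about the iterates when the penalty parameter is unbounded. We show that they can then oscillate forever on a polynomial problem. We modify the subproblem and the penalty update, keeping the merit function and the line search. Suppose that the data are subanalytic with locally Lipschitz derivatives, and that the matrices chosen for the subproblems are bounded and uniformly positive definite. We prove that every bounded sequence generated by the modified method has finite length and converges. No constraint qualification, existence of multipliers or second-order condition is assumed. The limit is a KKT point, an infeasible stationary point of the constraint violation, or a feasible, asymptotically stationary point at which no Han penalty function is exact.

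**Key-words:** Nonlinear semidefinite programming, sequential programming, unbounded multipliers, exact penalty, Łojasiewicz inequality

**AMS Subject Classification:** Primary 90C22; Secondary 90C55, 32B20.

## 1 Introduction

Our subject is the problem

$$(P)\qquad \text{minimize } f(x)\quad\text{subject to}\quad \mathcal A(x)\preceq 0,\quad h(x)=0,$$

where $x\in\mathbb R^n$, $h(x)\in\mathbb R^p$ and $\mathcal A(x)$ is a symmetric matrix of order $m$. Throughout we assume:

**(H1)** The functions $f$, $h$ and $\mathcal A$ have locally Lipschitz derivatives and subanalytic graphs.

Real analytic data satisfy (H1). In particular, so do the bilinear matrix inequalities of control theory.

Correa and Ramírez [11] globalized the S-SDP method by an Armijo search on the Han penalty function

$$\theta_\sigma=f+\sigma v,\qquad v(x)=\lambda_1(\mathcal A(x))_++\|h(x)\|.$$

Their Theorem 13 presupposes that each linearized problem has a KKT point. It gives no conclusion on the iterates if $\sigma_k\to\infty$, and it does not assert that they converge if $\sigma_k$ is bounded. Yet $\sigma_k\to\infty$ is unavoidable when the solution being approached has no multiplier.

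Later work follows two lines. The first dispenses with constraint qualifications and proves sequential optimality conditions at *accumulation points* [3, 4, 16, 18, 19]. The second proves convergence of the *whole sequence* under a qualification. Bolte and Pauwels [10] do this for SQP methods with tame data: a Mangasarian–Fromovitz type condition makes the penalty parameter eventually constant, and the Łojasiewicz argument [1, 5] is then applied to one fixed function. In [9] the qualification is recovered by perturbing the constraints, which changes the problem. For $(P)$, the recent method of [7] has a convergent sequence under second-order sufficiency and the strict Robinson condition. We know of no earlier whole-sequence theorem for an SQP-type method on general analytic problems that allows $\sigma_k\to\infty$, even with scalar constraints.

We prove such a theorem for a modified S-SDP method, which solves one convex subproblem per iteration. Under (H1) and the usual bounds on the subproblem matrices, we obtain the following results.

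* Every bounded sequence of iterates has finite length, whether or not $\sigma_k$ is bounded and whether or not $(P)$ is feasible (Theorem 9).
* If its limit is feasible, $\sigma_k$ can be unbounded only when no $\theta_\sigma$ is exact there (Theorem 9).
* If the method starts near any local minimum, with $\sigma_0$ large and $\sigma_0v(x_0)$ small, it converges to a nearby local minimum of the same value (Theorem 10).

We claim no rate of convergence.

Subanalyticity alone does not force convergence. With polynomial data the original method can oscillate (Proposition 5), and so can ours if each penalty problem is solved *too accurately* before the parameter is raised (Proposition 11).

Section 2 discusses stationarity in the absence of multipliers. Section 3 proves Łojasiewicz inequalities for $\theta_\sigma$ with constants independent of $\sigma$. Section 4 presents the algorithm and its analysis.

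### 1.1 Notations

We write $\lambda_1(A)$ for the largest eigenvalue of $A$, $t_+=\max\{t,0\}$, and $D\mathcal A(x)^*$ for the adjoint of $D\mathcal A(x)$ in the trace product. The Lagrangian is

$$L(x,Z,\lambda)=f(x)+Tr(Z\mathcal A(x))+\lambda^Th(x).$$

A feasible $x$ is a KKT point if $\nabla_xL(x,Z,\lambda)=0$ and $Tr(Z\mathcal A(x))=0$ for some $Z\succeq0$ and $\lambda$. The function $\theta_\sigma$ is *exact* at a feasible point if it has a local minimum there. The letters $c$ and $C$ denote positive constants that may change from line to line. They never depend on the iteration or on the penalty parameter.

## 2 Optimality Conditions Review

### 2.1 The constraint violation

The linearized violation

$$v(x;d)=\lambda_1(\mathcal A(x)+D\mathcal A(x)d)_++\|h(x)+\nabla h(x)d\|$$

is convex in $d$. For each closed ball $B$ there is $\kappa>0$ such that, when $x,x+d\in B$,

$$|f(x+d)-f(x)-\nabla f(x)^Td|+|v(x+d)-v(x;d)|\le\kappa\|d\|^2. \tag{1}$$

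We have the representation

$$\lambda_1(A)_++\|b\|=\max\{Tr(YA)+\pi^Tb:\ Y\succeq0,\ Tr\,Y\le1,\ \|\pi\|\le1\}, \tag{2}$$

and every maximizer satisfies $YA=\lambda_1(A)_+Y$.

Let $\partial v(x)$ be the subdifferential of $v(x;\cdot)$ at $0$. It consists of the vectors $D\mathcal A(x)^*Y+\nabla h(x)^T\pi$, where $(Y,\pi)$ is a maximizer in (2) for $(\mathcal A(x),h(x))$. Thus $\partial v$ is locally bounded and has a closed graph. By (1),

$$v(x')\ge v(x)+\xi^T(x'-x)-\kappa\|x'-x\|^2\qquad\forall x,x'\in B,\ \xi\in\partial v(x). \tag{3}$$

If $\phi$ is $C^1$ and $x$ is a local minimum of $\phi+\sigma v$, then $d=0$ minimizes $\nabla\phi(x)^Td+\sigma v(x;d)$, so that

$$0\in\nabla\phi(x)+\sigma\partial v(x). \tag{4}$$

For $\phi=f$ and $x$ feasible, (4) says that $x$ is a KKT point with $\max\{Tr\,Z,\|\lambda\|\}\le\sigma$.

### 2.2 Stationarity without multipliers

The optimality conclusion of [11] consists of the limits

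$$\nabla_xL(x_k,Z_{k+1},\lambda_{k+1})\to0,\qquad Tr(Z_{k+1}\mathcal A(x_k))\to0,\qquad v(x_k)\to0. \tag{5}$$

Conditions of this kind are compared in [2, 3]. With unbounded multipliers, (5) may carry no information. Take $n=1$, $f(x)=x$ and $\mathcal A(x)=-(x,1)^T(x,1)$, so that every point is feasible. Given $x$, let $Z=zz^T$ with $z=(t,\frac1{2t}-tx)^T$. Then $\nabla_xL=0$ and $Tr(Z\mathcal A(x))=-1/(4t^2)$. Letting $t\to\infty$, we obtain (5) at every $x$. We shall use a more demanding notion.

We call $x_*$ *penalty-stationary* if there are $y_i\to x_*$, $s_i\ge1$ and $\xi_i\in\partial v(y_i)$ such that

$$\nabla f(y_i)+s_i\xi_i\to0,\qquad s_i\,(v(y_i)-v(x_*))\to0. \tag{6}$$

The next proposition is of a standard type.

**Proposition 1** *KKT points and local minima of $(P)$ are penalty-stationary. If $f$ is convex, $h$ is affine and $\mathcal A$ is convex for the semidefinite order, a penalty-stationary point $x_*$ minimizes $f$ on $\{x:v(x)\le v(x_*)\}$.*

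**Proof.** For a KKT point take constant sequences.

For a local minimum $x_*$, let $y_s$ minimize $\theta_s+\|\cdot-x_*\|^2$ on a small closed ball centered at $x_*$. We have $sv(y_s)+\|y_s-x_*\|^2\le f(x_*)-f(y_s)$. Hence, as $s\to\infty$, every accumulation point of $y_s$ is feasible and equals $x_*$, and $sv(y_s)\to0$. Now (4) gives (6).

In the convex case $v$ is convex. If $v(x)\le v(x_*)$, then

$$f(x)+s_iv(x_*)\ge\theta_{s_i}(x)\ge f(y_i)+s_iv(y_i)+(\nabla f(y_i)+s_i\xi_i)^T(x-y_i),$$

and (6) yields $f(x)\ge f(x_*)$. ■

Corollary 4 below shows that (6) cannot degenerate as (5) did.

## 3 Łojasiewicz Inequalities for the Han Penalty Function

### 3.1 A criterion along arcs

*Definable* will mean globally subanalytic. We use the following facts, for which see [12].

* Semialgebraic sets and compact subanalytic sets are definable, as is every set described from definable sets by a first-order formula.
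* A definable family of nonempty sets has a definable selection.
* A definable function $\phi:(0,t_0)\to\mathbb R$ is $C^1$ and monotone for small $t$. Either it vanishes for small $t$, or $\phi(t)\sim bt^q$ and $t\phi'(t)/\phi(t)\to q$ as $t\to0^+$, with $b\ne0$ and $q$ rational. In particular, $t\phi'(t)\to0$ if $\phi$ is bounded.

By (H1) and (2), the restrictions of $f$, $\nabla f$, $v$ and $\partial v$ to a closed ball have definable graphs. The next lemma isolates a classical argument; compare [15].

**Lemma 2** *Let $\phi,\psi:\Gamma\to[0,\infty)$ be definable. Suppose that $\psi(z(t))/t\to\infty$ as $t\to0^+$ along every definable arc $z(t)\in\Gamma$ with $\phi(z(t))=t$. Then there are $e_0\in(0,1]$ and a rational $\vartheta\in[1/2,1)$ such that $\phi^\vartheta\le\psi$ wherever $\phi\le e_0$.*

**Proof.** The claim is trivial unless the range of $\phi$ contains an interval $(0,t_0)$. In that case put $\chi(t)=\inf\{\psi(z):\phi(z)=t\}$. Select a definable arc with $\phi(z(t))=t$ and $\psi(z(t))\le\chi(t)+t$. Then $\chi(t)/t\to\infty$, so $\chi(t)\sim bt^q$ with $b>0$ and $q<1$. Any rational $\vartheta$ strictly between $\max\{q,1/2\}$ and $1$ works. ■

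### 3.2 Inequalities independent of the penalty parameter

Fix a closed ball $B$ and numbers $v_*$ and $f_*$. On the definable set

$$\Gamma=\{(x,\xi,\sigma):\ x\in B,\ \xi\in\partial v(x),\ \sigma\ge1\}$$

consider the functions

$$u=v(x)-v_*,\qquad E=f(x)-f_*+\sigma u,\qquad g=\nabla f(x)+\sigma\xi.$$

One would like to have $|E|^\vartheta\le\|g\|$ for small $|E|$, uniformly in $\sigma$. This is false, because the critical values of $\theta_\sigma$ move with $\sigma$. For $f(x)=x$, $v(x)=x^2$ and $f_*=v_*=0$, we have $g=0$ and $E=-1/(4\sigma)$ at $x=-1/(2\sigma)$. Part (c) of the next theorem shows that the inequality can fail only where the penalty term is at least a fixed fraction of $|E|$.

**Theorem 3** *Assume (H1). There are $\delta>0$ and a rational $\gamma>0$, independent of $f_*$, and there are $e_0\in(0,1]$ and $\vartheta\in[1/2,1)$, such that the following hold at all points of $\Gamma$ with $|u|\le\delta$.*

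*(a) $|u|\le\|\xi\|^{1+\gamma}$. Hence $\sigma|u|\le(\max_B\|\nabla f\|+\|g\|)^{1+\gamma}\sigma^{-\gamma}$.*

*(b) If $|E|\le e_0$, then $|E|^\vartheta\le\|g\|+\sigma^2|u|$.*

*(c) If $|E|\le e_0$ and $\sigma|u|\le\frac\gamma2|E|$, then $|E|^\vartheta\le\|g\|$.*

*(d) If $\sigma\ge1/e_0$ and $0\le E\le\sigma^{-\gamma/2}$, then $\sigma^{2-\vartheta}u\le\|g\|$.*

Part (a) is the nonsmooth Łojasiewicz inequality of [8]. Part (b) is essentially Kurdyka's inequality [15] in the variables $(x,1/\sigma)$. Parts (c) and (d) are the new ingredients.

**Proof.** Let $(x(t),\xi(t),\sigma(t))$ be a definable arc in $\Gamma$, with $t>0$ small. Applying (3) on both sides of $t$ gives

$$u'=\xi^Tx',\qquad E'=g^Tx'+\sigma'u. \tag{7}$$

Since $x$ and $1/\sigma$ are bounded,

$$t\|x'\|\to0,\qquad t|\sigma'|/\sigma^2\to0. \tag{8}$$

We apply Lemma 2 four times.

(a) Take $\phi=|u|$ and $\psi=\|\xi\|$. If $|u|=t$, then $1\le\|\xi\|\|x'\|$ by (7), and $\|\xi\|/t\to\infty$ by (8). Write the exponent given by the lemma as $1/(1+\gamma)$. The second assertion follows from $\sigma\xi=g-\nabla f(x)$.

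(b) Take $\phi=|E|$ and $\psi=\|g\|+\sigma^2|u|$. If $|E|=t$, then (7) and (8) give

$$t\le\|g\|\,t\|x'\|+\sigma^2|u|\,\frac{t|\sigma'|}{\sigma^2}=o(\psi).$$

(c) Take $\phi=|E|$ and $\psi=\|g\|$ on the subset where $|u|\le\delta$ and $\sigma|u|\le\frac\gamma2|E|$. Suppose that $|E|=t$ along an arc on which $\|g\|/t$ does not tend to infinity. By monotonicity, $\|g\|=O(t)$. Then $g^Tx'\to0$, and (7) gives

$$\frac{t|\sigma'|}{\sigma}\cdot\frac{\sigma|u|}{t}=|\sigma'u|\to1. \tag{9}$$

Write $\sigma\sim bt^{-q}$ with $q\ge0$. The first factor in (9) tends to $q$ and the second is at most $\gamma/2$, so $q\ge2/\gamma$. By (a),

$$\sigma|u|=O(\sigma^{-\gamma})=O(t^2).$$

Hence the second factor tends to zero, which contradicts (9).

(d) We may assume $u>0$. On the subset where $u>0$ and $0\le E\le\sigma^{-\gamma/2}$, take $\phi=1/\sigma$ and $\psi=\|g\|/(\sigma^2u)$. Along an arc with $\sigma=1/t$, the function $E$ is nonnegative and monotone, and it tends to $0$ as $t\to0^+$. Therefore

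$$0\le E'=g^Tx'-\sigma^2u.$$

It follows that $1\le\psi\|x'\|$, and $\psi/t\to\infty$ by (8).

Finally, take the largest $\vartheta$ and the smallest $e_0$ obtained in (b), (c) and (d). ■

**Corollary 4** *Under (H1), $f$ takes finitely many values on the feasible penalty-stationary points of any bounded set.*

**Proof.** Let $B$ contain the closure of the set in its interior, and put $v_*=0$. Suppose that the values accumulate at a number $f_*$. Then one of the points, say $x_*$, satisfies $0<|f(x_*)-f_*|<e_0$. Along a sequence as in (6) we have $E\to f(x_*)-f_*$, $\sigma u\to0$ and $g\to0$. This contradicts Theorem 3(c). ■

## 4 Sequential Semidefinite Programming

We first recall the method of [11]. Its direction $d_k$ minimizes $\nabla f(x_k)^Td+\frac12d^TM_kd$ subject to $v(x_k;d)=0$. The parameter $\sigma_k$ is chosen larger than $\max\{Tr\,Z_{k+1},\|\lambda_{k+1}\|\}$, where $(Z_{k+1},\lambda_{k+1})$ is a multiplier of this subproblem. The step $\alpha_k$ is the first of $1,\beta,\beta^2,\dots$ such that

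$$\theta_{\sigma_k}(x_k+\alpha d_k)\le\theta_{\sigma_k}(x_k)-w\alpha D_k, \tag{10}$$

where $\beta,w\in(0,1)$ are fixed and

$$D_k=\sigma_k\big(v(x_k)-v(x_k;d_k)\big)-\nabla f(x_k)^Td_k.$$

**Proposition 5** *Let $x=(z,y)\in\mathbb R^2$, $f=y^2/2$, $h=(z^2,\ z^4(5-y^2))$ and $\mathcal A\equiv-1$. With $M_k=I$, $w\le1/2$ and $x_0=(1/4,1)$, the method of [11] generates $x_k=(2^{-k-2},(-1)^k)$. Neither accumulation point is penalty-stationary.*

**Proof.** Suppose that $0<z\le1/4$ and $y=\pm1$. The linearized constraints have the unique solution $d=(-z/2,-2y)$, and the multiplier of the second one is $-1/(2z^4)$. Hence $\sigma_k\|h\|\ge1/(2z^2)\ge8$ and $D_k=\sigma_k\|h\|+2$. The unit step leaves $f$ unchanged and divides $\|h\|$ by at least $4$. Since $\frac34\sigma_k\|h\|\ge\frac12D_k$, it is accepted.

Near $(0,\pm1)$ the function $v=z^2\sqrt{1+z^4(5-y^2)^2}$ satisfies $|\partial_yv|\le Cv$, while $\partial_yf$ is close to $\pm1$. Thus (6) is impossible. ■

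### 4.1 The algorithm

We move the linearized constraints into the objective, as in Fletcher's method [14], and scale the quadratic term by $\sigma_k$, as in [6]. The new element is Step 4. The symmetric matrices $M_k$ are arbitrary, subject to the same bounds as in [11]:

**(H2)** There is $\mu>0$ such that $\mu I\preceq M_k\preceq\mu^{-1}I$ for all $k$.

Choose $x_0$ and an integer $j_0\ge1$. At iteration $k$ put

$$\sigma_k=2^{j_k},\qquad\omega_k=2^{\sqrt{j_k}}.$$

**Step 1** Compute the solution $d_k$ of

$$(T_k)\qquad\underset{d\in\mathbb R^n}{\text{minimize}}\quad\nabla f(x_k)^Td+\sigma_k\Big(v(x_k;d)+\tfrac12d^TM_kd\Big).$$

Set $\nu_k=v(x_k;d_k)$ and $\varepsilon_k=\sigma_k\|d_k\|$.

**Step 2** Let $\alpha_k$ be the first of $1,\beta,\beta^2,\dots$ that satisfies (10).

**Step 3** Set $x_{k+1}=x_k+\alpha_kd_k$.

**Step 4** Set $j_{k+1}=j_k+1$ if

$$\varepsilon_k<\min\{1/\omega_k,\ \omega_k\sigma_k\nu_k\}, \tag{11}$$

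and $j_{k+1}=j_k$ otherwise.

We denote by $K$ the set of iterations at which (11) holds. The factor $\omega_k$ grows more slowly than every positive power of $\sigma_k$, and faster than every power of $\log\sigma_k$. Both properties will be used.

Problem $(T_k)$ is strongly convex, and with two slack variables it becomes a convex quadratic semidefinite program. It always has a unique solution. Its optimality condition reads

$$\nabla_xL(x_k,Z_{k+1},\lambda_{k+1})=-\sigma_kM_kd_k, \tag{12}$$

where $(Z_{k+1},\lambda_{k+1})/\sigma_k$ is a maximizer in (2) for the linearized constraints at $d_k$. When $\nu_k=0$, the direction is that of [11] with matrix $\sigma_kM_k$.

Part (ii) of the next lemma applies a known principle [13]: a short model step reveals a nearby point with a small subgradient. We need to keep track of $\sigma_k$ in it.

**Lemma 6** *Assume (H1) and (H2), and let $B_0$ be a closed ball. There are a closed ball $B\supset B_0$ and constants $a\in(0,1)$ and $C_0\ge1$ such that the following hold whenever $x_k\in B_0$.*

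*(i) We have $x_{k+1}\in B$ and*

$$D_k\ge\mu\varepsilon_k\|d_k\|,\qquad\theta_{\sigma_k}(x_{k+1})\le\theta_{\sigma_k}(x_k)-aD_k. \tag{13}$$

*(ii) There are $y_k\in B$ and $\xi_k\in\partial v(y_k)$ such that, with $g_k=\nabla f(y_k)+\sigma_k\xi_k$,*

$$\|y_k-x_k\|\le C_0\|d_k\|,\qquad\|g_k\|\le C_0\varepsilon_k, \tag{14}$$

$$|\theta_{\sigma_k}(y_k)-\theta_{\sigma_k}(x_k)|\le C_0D_k,\qquad\sigma_k|v(y_k)-\nu_k|\le C_0(1+\varepsilon_k)\|d_k\|. \tag{15}$$

**Proof.** Write $\sigma=\sigma_k$ and $\ell(d)=f(x_k)+\nabla f(x_k)^Td+\sigma v(x_k;d)$. The optimality of $d_k$ gives

$$\ell(d)\ge\ell(d_k)-\sigma d_k^TM_k(d-d_k)\qquad\forall d. \tag{16}$$

Since $D_k=\ell(0)-\ell(d_k)$, the choice $d=0$ proves the first inequality in (13). In particular,

$$\mu\|d_k\|^2\le v(x_k)+\|\nabla f(x_k)\|\,\|d_k\|/\sigma. \tag{17}$$

Thus $\|d_k\|\le R$ for a constant $R$. Let $B$ be $B_0$ with its radius increased by $R+1$, and take $\kappa$ from (1). By convexity, for $0\le\alpha\le1$,

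$$\theta_\sigma(x_k+\alpha d_k)\le\ell(\alpha d_k)+\kappa\sigma\alpha^2\|d_k\|^2\le\theta_\sigma(x_k)-\alpha(1-\kappa\alpha/\mu)D_k.$$

Hence $\alpha_k\ge\min\{1,\beta(1-w)\mu/\kappa\}$, which proves (i).

For (ii), let $\hat d$ minimize $\theta_\sigma(x_k+d)+(\kappa+1)\sigma\|d\|^2$ on $\|d\|\le R+1$. From (1), (16) and comparison with $d=d_k$, we obtain

$$\begin{aligned}\ell(d_k)-\frac\sigma\mu\|d_k\|\|\hat d-d_k\|+\sigma\|\hat d\|^2&\le\theta_\sigma(x_k+\hat d)+(\kappa+1)\sigma\|\hat d\|^2\\&\le\ell(d_k)+(2\kappa+1)\sigma\|d_k\|^2.\end{aligned}$$

Therefore, for a constant $C_1$,

$$\|\hat d\|\le C_1\|d_k\|,\qquad|\theta_\sigma(x_k+\hat d)-\ell(d_k)|\le C_1\sigma\|d_k\|^2. \tag{18}$$

If $C_1\|d_k\|<1$, take $y_k=x_k+\hat d$. The minimum is interior, so (4) provides $\xi_k$ with $g_k=-2(\kappa+1)\sigma\hat d$. This gives (14). The first estimate in (15) follows from (18) and (13). The second follows from (18) and $|f(y_k)-f(x_k)-\nabla f(x_k)^Td_k|\le C\|d_k\|$.

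If $C_1\|d_k\|\ge1$, take $y_k=x_k$ and any $\xi_k\in\partial v(x_k)$. Both $\|g_k\|$ and $\sigma|v(x_k)-\nu_k|$ are at most $C\sigma$. This suffices because $\|d_k\|$ is bounded below. ■

### 4.2 The length of the sequence

In this subsection we assume (H1) and (H2), and fix $B_0$, $v_*\ge0$ and $f_*$. We apply Theorem 3 on the ball $B$ of Lemma 6. If $v_*>0$ we also require $\delta\le v_*/2$. Then $|u|\le\delta$ implies $|u|\le v$ in all cases. Put

$$E_k=f(x_k)-f_*+\sigma_ku(x_k),\qquad\hat E_k=f(y_k)-f_*+\sigma_ku(y_k).$$

Call iteration $k$ *close* if $x_k\in B_0$ and $|u(x_k)|+\|d_k\|\le\delta_0$. Here $\delta_0>0$ is so small that this implies $|u(y_k)|\le\delta$. The definition does not involve $f_*$.

**Lemma 7** *Let $k$ be close.*

*(i) If $\varepsilon_k\le1$, then $\sigma_k|u(y_k)|\le C\sigma_k^{-\gamma}$.*

*(ii) If $k\in K$, then $\sigma_k|u(x_k)|\le C/\omega_k$ and $E_{k+1}\le E_k-aD_k+C/\omega_k$.*

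*(iii) If $k\notin K$, then $E_{k+1}\le E_k-aD_k$. If also $\varepsilon_k\le1$, then $\sigma_k|u(y_k)|\le C\varepsilon_k/\omega_k$.*

**Proof.** Part (i) follows from Theorem 3(a) and (14). Note that $\sigma_k^{-\gamma}\le C\omega_k^{-2}$.

If $k\in K$, then $\varepsilon_k<1/\omega_k$. Both $x_k$ and $x_{k+1}$ lie within $C\|d_k\|$ of $y_k$, and $v$ is Lipschitz on $B$. By (i), the numbers $\sigma_k|u(x_k)|$ and $\sigma_k|u(x_{k+1})|$ are at most $C/\omega_k$. Since $\sigma_{k+1}=2\sigma_k$, inequality (13) gives $E_{k+1}\le E_k-aD_k+\sigma_ku(x_{k+1})$. This proves (ii).

The first claim in (iii) is (13). If $1/\omega_k\le\varepsilon_k\le1$, the second follows from (i). If $\varepsilon_k<1/\omega_k$, the failure of (11) means that $\sigma_k\nu_k\le\varepsilon_k/\omega_k$. Then (15) yields

$$\sigma_k|u(y_k)|\le\sigma_kv(y_k)\le\varepsilon_k/\omega_k+2C_0\varepsilon_k/\sigma_k\le C\varepsilon_k/\omega_k.\qquad■$$

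**Proposition 8** *Let $\rho=1-\vartheta$. Suppose that the iterations $k_1\le k\le k_2$ are close and satisfy $|E_k|+D_k\le e$, where $e\le e_0/C_0$. Then, with $C$ independent of $k_1$, $k_2$ and $e$,*

$$\sum_{k=k_1}^{k_2}\|d_k\|\le C\Big(e^\rho+\sum_{j\ge j_{k_1}}2^{-\rho\sqrt j}\Big). \tag{19}$$

**Proof.** For $k\in K$ we have $\|d_k\|\le2^{-j_k}$, and each value of $j_k$ occurs at most once in $K$. These iterations contribute no more than the right side of (19).

For the other iterations, define

$$I_k=[E_k-aD_k,\,E_k]\subset[-e,e],\qquad W_k(t)=\min\Big\{\frac1{\omega_k|t|},\ \frac{\sigma_k}{|t|^\vartheta}\Big\}.$$

We claim that

$$\|d_k\|\le C\int_{I_k}\big(|t|^{-\vartheta}+W_k(t)\big)\,dt\qquad(k\notin K). \tag{20}$$

We may assume $d_k\ne0$. If $|E_k|\le2C_0D_k$, then $|t|\le3C_0D_k$ on $I_k$. Since $D_k\le1$ and $\rho\le1/2$, the integral is at least $cD_k^\rho\ge cD_k^{1/2}$. Together with (13), this gives (20).

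Suppose now that $|E_k|>2C_0D_k$. By (15) we have $|E_k|/2\le|\hat E_k|\le e_0$, and hence $|t|\le3|\hat E_k|$ on $I_k$. The integrand is therefore at least one third of its value at $\hat E_k$. As $\|d_k\|\le D_k/(\mu\varepsilon_k)$, it is enough to prove

$$1/\varepsilon_k\le C\big(|\hat E_k|^{-\vartheta}+W_k(\hat E_k)\big). \tag{21}$$

This is clear if $\varepsilon_k>1$. If $\sigma_k|u(y_k)|\le\frac\gamma2|\hat E_k|$, it follows from Theorem 3(c) and (14). In the remaining case, Lemma 7(iii) and Theorem 3(b) give

$$|\hat E_k|\le\frac2\gamma\,\sigma_k|u(y_k)|\le\frac{C\varepsilon_k}{\omega_k},\qquad|\hat E_k|^\vartheta\le\|g_k\|+\sigma_k^2|u(y_k)|\le C\sigma_k\varepsilon_k.$$

These two bounds say that $1/\varepsilon_k\le CW_k(\hat E_k)$. This proves (21) and (20).

We sum the two terms of (20) separately. The function $\varphi(t)=\operatorname{sign}(t)|t|^\rho/\rho$ is increasing, has derivative $|t|^{-\vartheta}$, and satisfies $\varphi(t+s)-\varphi(t)\le2\varphi(s)$ for $s\ge0$. Rearranging the sum, we find

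$$\sum_{k=k_1}^{k_2}\big[\varphi(E_k)-\varphi(E_k-aD_k)\big]\le2\varphi(e)+\sum_{k=k_1}^{k_2-1}\big[\varphi(E_{k+1})-\varphi(E_k-aD_k)\big].$$

By Lemma 7, the last bracket is nonpositive for $k\notin K$ and at most $C\omega_k^{-\rho}$ for $k\in K$. This bounds the sum of the first terms as required.

For the second terms, group the iterations with the same value $j_k=j$. Within a group the function $W_k$ is the same, and the intervals $I_k$ have disjoint interiors. Splitting the integral at $|t|=\sigma_k^{-2/\rho}$, we bound the contribution of the group by

$$\int_{-1}^1W_k(t)\,dt\le\frac2{\rho\sigma_k}+\frac{4\log\sigma_k}{\rho\,\omega_k}\le C\,2^{-\rho\sqrt j}.$$

Summation over $j$ completes the proof. ■

### 4.3 Convergence

We say that the *error bound* holds at a feasible point if, for all nearby $x$, the distance from $x$ to the feasible set is at most $Cv(x)$. Robinson's constraint qualification implies this property [17].

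**Theorem 9** *Assume (H1) and (H2), and suppose that the sequence $\{x_k\}$ generated by Steps 1 to 4 is bounded. Then $\sum_k\|d_k\|<\infty$, and $x_k$ converges to a penalty-stationary point $x_*$. Exactly one of the following cases occurs.*

1. *$\sigma_k$ is eventually constant, and $x_*$ is a KKT point of $(P)$.*
2. *$\sigma_k\to\infty$ and $x_*$ is feasible. No function $\theta_\sigma$ is exact at $x_*$, and the error bound fails at $x_*$.*
3. *$\sigma_k\to\infty$, $x_*$ is infeasible and $0\in\partial v(x_*)$.*

*Moreover, along the whole sequence in case 1, and along $K$ in case 2,*

$$\nabla_xL(x_k,Z_{k+1},\lambda_{k+1})\to0,\qquad Z_{k+1}\mathcal A(x_k)\to0,\qquad\|\lambda_{k+1}\|\,\|h(x_k)\|\to0. \tag{22}$$

**Proof.** *1) The violation converges.* Let $B_0$ contain the iterates, and put

$$P_k=v(x_k)+\big(f(x_k)-\min_{B_0}f\big)/\sigma_k\ge0.$$

Whenever $x_k,x_{k+1}\in B_0$, the inequalities (13) and $\sigma_{k+1}\ge\sigma_k$ imply

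$$P_{k+1}\le P_k-a\mu\|d_k\|^2. \tag{23}$$

So $P_k$ converges and $d_k\to0$.

If $K$ is infinite, then $\sigma_k\to\infty$ and $v(x_k)\to v_*:=\lim P_k$. If $K$ is finite, then $\varepsilon_k\to0$, and the failure of (11) forces $\nu_k\to0$. In this case $v(x_k)\to v_*:=0$. With this choice of $v_*$, all sufficiently late iterations are close.

Let $K'=K$ if $K$ is infinite, and $K'=\mathbb N$ otherwise. By the above and Lemma 7,

$$\varepsilon_k\to0,\qquad\sigma_ku(x_k)\to0,\qquad\sigma_ku(y_k)\to0\qquad(k\in K'). \tag{24}$$

*2) The length is finite.* By Lemma 7, at each late iteration $f(x_k)+\sigma_ku(x_k)$ decreases by at least $aD_k$, up to errors whose sum is at most $C\sum_j2^{-\sqrt j}<\infty$. By (24), this sequence is bounded along $K'$. Therefore it converges to a number $f_*$, and $\sum_kD_k<\infty$.

For this $f_*$ we have $|E_k|+D_k\to0$. Proposition 8, with $k_1$ large and $k_2\to\infty$, shows that $\sum_k\|d_k\|<\infty$. Hence $x_k$ and $y_k$ converge to a point $x_*$. From (24) we get $v(x_*)=v_*$ and $f(x_*)=f_*$. By (14) and (24), $x_*$ is penalty-stationary.

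*3) The three cases.* If $K$ is finite, then $x_*$ is feasible. Passing to the limit in $g_k\to0$ gives $0\in\nabla f(x_*)+\sigma\partial v(x_*)$ for the final value $\sigma$. This is case 1.

If $K$ is infinite, then $\xi_k=(g_k-\nabla f(y_k))/\sigma_k\to0$ along $K$, so $0\in\partial v(x_*)$. When $v_*>0$, this is case 3.

Suppose finally that $K$ is infinite and $v_*=0$, and consider large $k\in K$. By (11), $\|d_k\|<\omega_k\nu_k$, and in particular $\nu_k>0$. Then (15) gives $|v(y_k)-\nu_k|\le2C_0\omega_k\nu_k/\sigma_k$. Thus $v(y_k)/\nu_k\to1$. Consequently $v(y_k)>0$ and

$$\|g_k\|\le C\omega_k\sigma_kv(y_k)\le C\omega_k\sigma_k^{-\gamma}. \tag{25}$$

Since $\hat E_k\to0$, Theorem 3(c) shows that, for large $k\in K$,

$$|\hat E_k|\le\max\Big\{\|g_k\|^{1/\vartheta},\ \frac2\gamma\,\sigma_kv(y_k)\Big\}\le\sigma_k^{-\gamma/2}.$$

If $\hat E_k\ge0$, then Theorem 3(d) and (25) give $\sigma_k^{1-\vartheta}\le C\omega_k$, which is false for large $k$. Hence $\hat E_k<0$. For any fixed $\sigma$ and all large $k\in K$, we obtain

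$$\theta_\sigma(y_k)\le\theta_{\sigma_k}(y_k)<f(x_*)=\theta_\sigma(x_*).$$

So $\theta_\sigma$ is not exact at $x_*$.

If the error bound held at $x_*$, we could apply (3) to $y_k$ and a nearest feasible point. This would give

$$v(y_k)\le C\|\xi_k\|v(y_k)+Cv(y_k)^2,$$

which is impossible because $0<v(y_k)\to0$ and $\xi_k\to0$ along $K$. This is case 2.

*4) The multipliers.* Let $v_*=0$ and $k\in K'$. The first limit in (22) follows from (12) and (24). By (2) and the property of its maximizers,

$$\|Z_{k+1}\mathcal A(x_k)\|\le\sigma_k\nu_k+C\varepsilon_k,\qquad\|\lambda_{k+1}\|\,\|h(x_k)\|\le\sigma_kv(x_k).$$

Since $\sigma_k\nu_k\le\sigma_kv(x_k)+C\varepsilon_k$, both bounds tend to zero by (24). ■

**Remark 1** The iterates are bounded if $v$ has bounded sublevel sets and $\theta_s$ is bounded below for some $s\in[0,\sigma_0)$. Indeed, $v(x_k)+(\theta_s(x_k)-\inf\theta_s)/(\sigma_k-s)$ is then nonincreasing.

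**Remark 2** For a convex problem, the limit in Theorem 9 minimizes $v$ in all three cases. By Proposition 1 it solves $(P)$ whenever $(P)$ is feasible, without Slater's condition. Otherwise it minimizes $f$ among the points of least violation. For a nonconvex problem, penalty-stationarity is only a necessary condition for optimality.

The next result is local and does not assume bounded iterates. The minimum need not be isolated, and it need not be a KKT point.

**Theorem 10** *Assume (H1) and (H2), and let $\bar x$ be a local minimum of $(P)$. For every $r>0$ there is $\tau>0$ with the following property. If*

$$\|x_0-\bar x\|\le\tau,\qquad\sigma_0\ge1/\tau,\qquad\sigma_0v(x_0)\le\tau,$$

*then the iterates stay within distance $r$ of $\bar x$ and converge to a local minimum $x_*$ of $(P)$ with $f(x_*)=f(\bar x)$.*

**Proof.** Let $B_0$ be the closed ball of center $\bar x$ and radius $r$. Decreasing $r$, we may assume that $\bar x$ minimizes $f$ on the feasible part of $B_0$. Take $v_*=0$ and $f_*=f(\bar x)$. By compactness, $\chi(\sigma):=\max_{B_0}(f_*-\theta_\sigma)$ decreases to $0$ as $\sigma\to\infty$.

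Suppose that $x_0,\dots,x_q$ lie within $r/2$ of $\bar x$. For $k\le q$, inequality (23) gives $v(x_k)\le P_0\le C\tau$, and (17) then gives $\|d_k\|\le C\sqrt\tau$. For small $\tau$, these iterations are close and $x_{q+1}\in B_0$. By Lemma 7 and (13),

$$-\chi(1/\tau)\le E_k-aD_k\le E_k\le C\tau+C\sum_{j\ge j_0}2^{-\sqrt j}\qquad(k\le q).$$

Both outer bounds tend to zero with $\tau$. Proposition 8 therefore bounds $\sum_{k\le q}\|d_k\|$ by a quantity that is independent of $q$ and tends to zero with $\tau$. For small $\tau$, the point $x_{q+1}$ is again within $r/2$ of $\bar x$. By induction, all the iterates are.

Theorem 9 now provides a limit $x_*$, and $\|x_*-\bar x\|$ tends to zero with $\tau$. Once $v(x_*)\le\delta$, Theorem 3(a) excludes case 3. So $x_*$ is feasible and penalty-stationary. By Corollary 4, $f(x_*)=f(\bar x)$ for small $\tau$. Since $x_*$ is interior to $B_0$, it is a local minimum. ■

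### 4.4 The role of the penalty update

A constant in place of $\omega_k$ would eventually make the second condition in (11) more demanding. We end by showing that this extra accuracy can destroy convergence.

**Proposition 11** *Suppose that $\omega_k$ is replaced in (11) by a constant $\omega>0$. Then there are a polynomial problem with $n=3$, initial values, and matrices $M_k$ satisfying (H2), for which $\{x_k\}$ is bounded and does not converge.*

**Proof.** Let $x=(z_1,z_2,y)$ and $s=y/\tau$. Take $\mathcal A\equiv-1$ and

$$h=z_1^4+z_2^4,\qquad f=-2\|z\|^2+\eta\,(\|z\|^2s^2-4z_1z_2s),$$

with small constants $\eta,\tau>0$. In the variable $\zeta=\sqrt\sigma z$ we have $\theta_\sigma=G(\zeta,s)/\sigma$, where

$$G=G_0(\zeta)+\eta\,(\|\zeta\|^2s^2-4\zeta_1\zeta_2s),\qquad G_0=(\zeta_1^2-1)^2+(\zeta_2^2-1)^2-2.$$

We use matrices $M_k=\operatorname{diag}(N_k,1)$ satisfying (H2). Let $(\zeta,s)$ range over a compact set with $\zeta\ne0$, and let $\sigma$ be large. The linearization of $h$ at $d=-M_k^{-1}\nabla\theta_\sigma/\sigma$ is positive, so this $d$ solves $(T_k)$. Hence

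$$\zeta^+=\zeta-\frac{\alpha_k}{\sigma}N_k^{-1}\nabla_\zeta G,\qquad s^+=s-\frac{\alpha_k}{\sigma^2\tau^2}\,\partial_sG,\qquad\nu_k=\frac{\zeta_1^4+\zeta_2^4+O(1/\sigma)}{\sigma^2}.$$

The steps $\alpha_k$ are bounded away from zero, by the proof of Lemma 6. The test (11) requires $\|d_k\|<\omega\nu_k$, and so it implies

$$\|\nabla_\zeta G\|\le C\sigma^{-1/2},\qquad|\partial_sG|\le\omega\tau\,(\zeta_1^4+\zeta_2^4+1). \tag{26}$$

Consider the boxes

$$\Omega_\pm=\{(\zeta,s):\ \|\zeta-(1,\pm1)\|_\infty\le1/4,\ |s|\le2\}.$$

For small $\eta$, the vector $-\nabla G$ points strictly inward on each face. Eliminating $s$ by $\partial_sG=0$ leaves $G_0-4\eta\zeta_1^2\zeta_2^2/\|\zeta\|^2$, which is strongly convex on each of the two squares. So the only critical point in $\Omega_\pm$ is $p_\pm=(b,\pm b,\pm1)$, with $b=\sqrt{1+\eta/2}$.

With $N_k=I$ and $\sigma$ fixed and large, each box is invariant. In it $d_k\to0$ while $\nu_k$ stays bounded away from zero, so (11) eventually holds. Given $r>0$, (26) shows that this happens within distance $r$ of $p_\pm$, provided that $\tau$ is small and $\sigma$ is large. Doubling $\sigma$ then places $\zeta$ within $O(r+\eta+1/\sigma)$ of $\sqrt2\,(1,\pm1)$.

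We now steer the iterates into the other box. By symmetry, suppose that they start near $\sqrt2\,(1,1)$. Choose a smooth function $\psi$ on $[-1,\sqrt2]$ with

$$\psi'>0,\qquad\psi(t)>(t^2-1)^2,\qquad\psi(-1)=1/100,\qquad\psi(\sqrt2)=2.$$

As $t$ decreases, the curve

$$\zeta_1=\Big(1+\sqrt{\psi(t)-(t^2-1)^2}\Big)^{1/2},\qquad\zeta_2=t$$

runs from $\sqrt2\,(1,1)$ to $(\sqrt{1.1},-1)$, and $G_0=\psi(t)-2$ along it. Inscribe a fine polygon in this curve. For small $\eta$ and $|s|\le2$, the vector $q=-\nabla_\zeta G$ satisfies $q^Te\ge c>0$ near each edge, where $e$ is the unit direction of that edge. The matrices

$$N_k=I-ee^T+qq^T/(q^Te)$$

are bounded and uniformly positive definite, and they give $\zeta^+=\zeta+\alpha_ke/\sigma$.

In $O(\sigma)$ iterations, $\zeta$ thus follows a small translate of the polygon, with error $O(1/\sigma)$. Meanwhile $s$ changes by $O(1/\sigma)$, and (26) fails. The iterates arrive in $\Omega_-$, where we return to $N_k=I$.

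Choose first the polygon, then $\eta$ and $r<1/2$, then $\tau$, and finally $\sigma_0$. Starting from $p_+$, the construction repeats indefinitely. We obtain $z\to0$ and $|y|\le2\tau$, while $y>\tau/2$ and $y<-\tau/2$ both occur infinitely often. ■
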